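# How Many Offers Force a Monopoly in Data Acquisition Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Elzayn, Jabbari, Kearns and Schutzman study two firms that are offered one corpus of data at a posted price, with market shares proportional to the $b$-th power of their data. They prove that the larger firm never gains expected market share in a Nash equilibrium. We determine how badly this guarantee fails when the firms face a known sequence of offers and value their final shares.

If $b>1$, repeating one suitable offer twice gives any initial leader an arbitrarily large share of the market in *every* subgame perfect equilibrium. If $b\le 1$, two offers cannot do this: a follower with initial share $\sigma$ keeps at least $\sigma^2/8$ in expectation in some equilibrium, and this is tight up to an absolute constant. A few more offers suffice for every exponent. The least number that forces an arbitrarily complete monopoly for the leader is exactly two for $b>1$, exactly three for $b<1$, and between four and six for $b=1$. The offers treat the firms identically, but they use large corpora and prices tuned to the initial endowments.

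## 1 Introduction

A firm that sells predictions can improve its product by buying data, and an exclusive purchase also keeps that data from its rivals. It is natural to ask whether such purchases concentrate the market. Dong et al. [3] gave a reassuring answer. In their game, two firms simultaneously decide whether to buy a corpus at a posted price, and a coin toss settles ties. No equilibrium has exactly one firm trying to buy, and no equilibrium raises the leader's expected share. In this work we ask how much of that conclusion survives when more than one corpus is for sale.

We keep their market shares, their actions and their tie-breaking rule. The only change is that the firms see a short list of offers, which are then made one at a time. The list is fixed in advance, so it cannot name a firm or react to earlier purchases. Customers generate no new data.

In Section 3.2 we show that playing the original game twice can reverse its conclusion. Suppose the exponent is $b=4$, the firms hold 6 and 5 million data points, and a corpus of 15 million points is priced anywhere between $0.50$ and $0.54$, where the whole market is worth $1$. The leader starts with $67.5\%$ of the market. If the offer is made once, its expected share falls to $50.2\%$. If the offer is made twice or more, its share rises to $99.7\%$ with certainty in every equilibrium. The leader would answer a purchase by the follower, whereas the follower cannot afford to answer the leader. For every $b>1$ and every initial lead, however small, this effect can push the leader's share arbitrarily close to $1$.

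In Section 3.3 we prove lower bounds. When $b\le1$, no choice of two offers forces a monopoly for the leader. The most that two offers can do is square the follower's share, up to a constant factor. When $b=1$, three offers also fail.

In Section 3.4 we show that no exponent protects the follower against slightly longer lists. Three offers suffice for every $b<1$, and six suffice for $b=1$. The number of offers needed is therefore not monotone in $b$, and the linear market is strictly the hardest one to tip. We do not determine whether the exact number at $b=1$ is four, five or six.

These are worst-case results. They show that the guarantee of [3] does not extend to arbitrary sequences of offers, and they make no claim about typical ones. Sections 4 and 5 discuss variations and limitations.

### 1.1 Related Work

The closest work is [3], which supplies the model and the one-offer analysis, and which lists repeated interaction with customer feedback among its open directions. Later work on competing learners studies the effect of data purchases on users [10] and data sharing between rivals [2, 15]. Prüfer and Schottmüller [11] obtain tipping from data generated by customers, a channel that is absent here. We know of no earlier analysis of the game in [3] with several posted offers.

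The idea that future competition can favor an incumbent is classical. It appears in preemptive patenting [6], sequences of innovations [12, 16], and sequential auctions of scarce inputs [5, 8, 9]. In an auction, prices respond to bids and the firm that values the good more wins it. Here the price is fixed, and a firm that asks for a corpus gets it with probability at least one half. The follower must therefore prefer not to ask at all. Our six-offer construction borrows the idea that preemption dissipates rents, which is due to Fudenberg and Tirole [4].

Our question also resembles selling with externalities, where a seller can use contingent threats [7] or discriminatory offers [13]. We allow neither. Finally, the one-offer game can have several equilibria, and such multiplicity is known to support new outcomes in *some* equilibrium of a finitely repeated game [1]. Our constructions control *every* subgame perfect equilibrium [14], and our lower bounds apply to all corpus sizes and prices.

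## 2 Framework

### 2.1 Error-Based Market Share

Following [3], a firm with $x$ data points whose rival has $y$ receives the share
$$\mu(x,y)=\frac{x^b}{x^b+y^b}.$$
The exponent $b>0$ is the product of the learning rate and the sensitivity of consumers to errors. We treat amounts of data as positive reals.

Firm 1, the *leader*, starts with $m_1$ points. Firm 2, the *follower*, starts with $m_2<m_1$. These names always refer to the initial positions. We write
$$M=m_1+m_2,\qquad \sigma=\mu(m_2,m_1)<\tfrac12 .$$

### 2.2 The Structure of the Game

A *schedule* is a publicly known list of offers $(n_1,p_1),\dots,(n_T,p_T)$ with $n_t>0$ and $p_t\ge0$. In round $t$ the firms simultaneously choose Buy ($B$) or Not Buy ($NB$).

- If one firm chooses $B$, it receives $n_t$ new points and pays $p_t$.
- If both choose $B$, a fair coin selects the recipient, and only the recipient pays. We call this a *race*.
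- If neither chooses $B$, the corpus is withdrawn.

Actions and coin tosses are observed. A firm's utility is its final share minus its payments. The case $T=1$ is the game of [3].

An *equilibrium* is a subgame perfect equilibrium, possibly mixed and history dependent. A *state* is the pair of current data holdings. A firm's *payoff* in a subgame is its expected final share minus its expected remaining payments. Equilibrium payoffs are strictly positive in every subgame, because a firm can decline all offers.

**Definition 1.** For given $b,m_1,m_2$, let
$$F_T=\inf_{\text{schedules of }T\text{ offers}}\ \ \sup_{\text{equilibria}}\ \ \mathbb E[\text{final share of Firm 2}].$$
We say that $T$ offers *force a monopoly* if $F_T=0$.

Appending an offer with price $2$ changes nothing, so $F_T$ is nonincreasing in $T$.

## 3 Equilibria of the Game

Fix a round and equilibrium play in all later rounds. For Firm $i$, define

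- $W_i$, its payoff if it receives the current corpus, net of the price;
- $L_i$, its payoff if its rival receives the corpus;
- $Z_i$, its payoff if the corpus is not sold.

Firm $i$ then faces the following table.

| | Rival plays $B$ | Rival plays $NB$ |
|---|---|---|
| $B$ | $(W_i+L_i)/2$ | $W_i$ |
| $NB$ | $L_i$ | $Z_i$ |

In general, play after a sale could depend on whether there was a race. This does not happen where we use the notation, apart from one case that we address in the proof of Theorem 2. Since $L_i,Z_i>0$, the next lemma can be read off the table.

**Lemma 1.** *In every equilibrium of the round:*

*(a) If $W_j<\min\{L_j,Z_j\}$, and in particular if $W_j\le0$, then Firm $j$ plays $NB$. Its rival $i$ plays $B$ if $W_i>Z_i$ and $NB$ if $W_i<Z_i$.*

*(b) If $W_i>L_i$ for both firms and $W_j>Z_j$ for at least one, there is a race.*

*(c) The payoff of Firm $i$ is at least $\min\{L_i,Z_i\}$ and at least $W_i/2$.*

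For a final offer $(n,p)$ at holdings $x\ge y$, we use the quantities of [3]:
$$C=\mu(x+n,y)-\mu(x,y),\qquad D=\mu(y+n,x)-\mu(y,x),$$
$$A=C+D=\mu(x+n,y)-\mu(x,y+n)=\mu(y+n,x)-\mu(y,x+n).$$

**Lemma 2 (Dong et al. [3]).** *We have $0<C\le D$. In the last round, $(B,B)$ is an equilibrium if and only if $p\le A$, and it is the only one if $p<D$. The profile $(NB,NB)$ is an equilibrium if and only if $p\ge D$, and it is the only one if $p>A$.*

The inequality $C\le D$ is Lemma 5 of [3], with equality when $x=y$. The rest follows from the table, because $W_i-L_i=A-p$ and $W_i-Z_i$ is $C-p$ or $D-p$.

A race changes the smaller firm's expected share by $(D-C)/2\ge0$, and one of these two profiles is always an equilibrium. Hence $F_1=\sigma$.

### 3.1 Characterization of the Number of Offers

**Theorem 1.** *Let $m_1>m_2>0$.*

1. *If $b>1$, then $F_2=0$.*
2. *If $b\le1$, then $\sigma^2/8\le F_2\le12\sigma^2$.*
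3. *If $b<1$, then $F_3=0$.*
4. *If $b=1$, then $F_3\ge\sigma^6/2048$ and $F_6=0$.*

*The least number of offers that force a monopoly is therefore $2$ for $b>1$, is $3$ for $b<1$, and lies in $\{4,5,6\}$ for $b=1$.*

Theorem 1 combines Theorems 2–6 below. In each construction the final state is deterministic and is the same in all equilibria.

### 3.2 Repeating a Single Offer

Given a corpus size $n$, let $s_{ij}=\mu(m_1+in,\ m_2+jn)$.

**Theorem 2.** *Suppose that*
$$\tfrac12\le p<s_{11}-s_{01}.\tag{1}$$
*Let the offer $(n,p)$ be made $T\ge2$ times. In every equilibrium, with probability one, Firm 1 buys exactly one corpus and Firm 2 buys none. If $b>1$, then (1) holds for $p=1/2$ and all sufficiently large $n$, and so $F_2=0$.*

*Proof.* Write $[i,j]$ for the state in which Firm 1 has bought $i$ corpora and Firm 2 has bought $j$. We first observe:

$(\ast)$ If the game ends at $[i,j]\ne[0,1]$ with $j\ge1$, then Firm 2 has negative utility.

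Indeed, if $j\ge2$, it has paid at least $1$. If $j=1$ and $i\ge1$, its share is at most $1-s_{11}<1/2\le p$.

**(1) Nothing is sold at $[i,0]$ for $i\ge1$.** We use backward induction on the round. The induction hypothesis determines $W_1$, $L_2$, $Z_1$ and $Z_2$. The value of $W_2$ could depend on whether Firm 2 won a race or bought alone, but it is negative in both cases by $(\ast)$. So $NB$ is strictly dominant for Firm 2. Firm 1 also declines, since
$$W_1=s_{i+1,0}-p<\tfrac12<s_{i0}=Z_1 .$$

**(2) The last round is a race at $[0,1]$ and at $[0,0]$.** At $[0,1]$, Firm 1 would gain share $s_{11}-s_{01}>p$ by buying alone. At $[0,0]$, Firm 2 would gain $s_{00}-s_{01}>s_{11}-s_{01}$. In both cases $p<D$, and Lemma 2 applies.

**(3) Firm 2 declines at $[0,0]$ in every round $t<T$.** If it receives the corpus, then by step (2) equilibrium play cannot end at $[0,1]$. So every possible value of $W_2$ is negative by $(\ast)$. Step (1) determines $L_2$, and $NB$ is again strictly dominant.

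**(4) Firm 1 buys by round $T-1$.** If that round starts at $[0,0]$, steps (1) and (2) give
$$W_1=s_{10}-p,\qquad Z_1=\tfrac12\,(s_{10}-p+s_{01}).$$
Since $s_{10}-p>s_{11}-p>s_{01}$, we have $W_1>Z_1$, and Firm 1 buys. By step (1) the game ends at $[1,0]$.

Finally, as $n\to\infty$,
$$s_{11}=\frac12+\frac{b(m_1-m_2)}{4n}+O(n^{-2}),\qquad s_{01}\le\Big(\frac{m_1}{n}\Big)^b,\qquad s_{10}\to1 .$$
For $b>1$, this gives (1) with $p=1/2$ for all large $n$. ∎

### 3.3 Lower Bounds

Theorem 2 works because the first corpus is worth much more to the leader than to the follower. We now show that a short continuation cannot enforce such a difference when $b\le1$. Let $f(u)=u^b/(u^b+(1-u)^b)$ be the share of a firm that holds a fraction $u$ of the data. Proofs omitted from the text are in Appendix A.

**Lemma 3.** *Let $b\le1$.*

*(a) Among subintervals of $[0,1]$ of a given length $t$, the increment of $f$ is nondecreasing in the distance from the midpoint to $1/2$. In particular, it is at most $f(t)$.*

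*(b) $f(uv)\ge f(u)f(v)$ for all $u,v\in(0,1]$.*

**Lemma 4.** *Fix a schedule of $T$ offers and two states $(x,y)$ and $(x',y')$ with the same total $S$, where $x\ge x'\ge S/2$. Let $d=f((x-x')/S)$. There are equilibria from these states in which the first firm's payoffs $V$ and $V'$ satisfy*

*(a) $V-V'\le d$, if $b\le1$ and $T=1$;*

*(b) $0\le V-V'\le d$, if $b=1$ and $T\in\{1,2\}$.*

**Theorem 3.** *If $b\le1$, every schedule of two offers has an equilibrium in which Firm 2's payoff is at least $\sigma^2/8$. If $b=1$, every schedule of three offers has one in which it is at least $\sigma^6/2048$. The same bounds hold for Firm 2's expected final share.*

*Proof.* A payoff never exceeds the expected share, so it suffices to bound payoffs. In this proof we also allow $m_1=m_2$.

Call a nondecreasing function $g$ with $0<g(s)\le s$ a *guarantee for $T$ offers* if the following holds. For every schedule of $T$ offers and every state whose smaller share is $s$, some equilibrium pays both firms at least $g(s)$.

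**One offer.** The function $g_1(s)=s/2$ is a guarantee for one offer. If $(NB,NB)$ is an equilibrium, we use it. Otherwise $p<D$, so at holdings $x\ge y$,
$$\mu(x+n,y)-p\ \ge\ \mu(y+n,x)-p\ >\ s .$$
Both values $W_i$ exceed $s$, and Lemma 1(c) applies.

**Adding an offer.** Let $g$ be a guarantee for $T$ offers, and suppose Lemma 4 covers $b$ and $T$. We claim that every schedule of $T+1$ offers has an equilibrium paying Firm 2 at least
$$g^+(\sigma)=\min\big\{\,g(\sigma)/4,\ \ g\big(\sigma g(\sigma)/2\big)\big\}.$$
If $b=1$, we claim that this equilibrium pays Firm 1 at least $g^+(\sigma)$ too.

Let the first corpus have size $n$. Put $\theta=M/(M+n)$ and $z=g(\sigma)$. We choose one continuation equilibrium for each of the three outcomes of round 1, and then a Nash equilibrium of the resulting table.

*Case 1: $f(\theta)\ge z/2$.* After any outcome, each firm holds at least a fraction $\theta m_2/M$ of the data. By Lemma 3(b), each share is at least $f(\theta)\sigma\ge z\sigma/2$. Use the guarantee after all three outcomes. Then $L_i,Z_i\ge g(z\sigma/2)$ for both firms, and Lemma 1(c) gives the claim.

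*Case 2: $f(\theta)<z/2$.* Then $\theta<1/2$, so the recipient of the corpus becomes the larger firm. With the recipient listed first, the two states after a sale are $(m_1+n,m_2)$ and $(m_2+n,m_1)$. Apply Lemma 4 to them, noting that $d\le f(\theta)<z/2$. This gives
$$W_2>W_1-z/2,\qquad\text{and also } W_1\ge W_2\text{ if }b=1 .$$
After no sale, use the guarantee, so that $Z_1,Z_2\ge z$.

If $(NB,NB)$ is an equilibrium of round 1, it pays both firms at least $z$. Otherwise $W_i>Z_i\ge z$ for some $i$. Then $W_2>z/2$, and also $W_1>z/2$ if $b=1$. Lemma 1(c) completes the proof of the claim.

**Conclusion.** We have $g_1^+(\sigma)=\sigma^2/8$, which is the first assertion. For $b=1$, the claim shows that $g_2(s)=s^2/8$ is a guarantee for two offers. A second application gives
$$g_2^+(\sigma)=\min\{\sigma^2/32,\ (\sigma^3/16)^2/8\}=\sigma^6/2048 .\qquad∎$$

The quadratic bound has the right order.

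**Theorem 4.** *If $b\le1$, then $F_2\le12\sigma^2$.*

In the construction, the leader buys the first corpus to prevent a race for the second.

### 3.4 Monopoly for Small Exponents

When $b<1$, a firm that is far behind gains more from a large corpus the less data it has. The threat of a race therefore falls more heavily on a leader who has pulled ahead than on a follower who has. We reverse this by inserting a small, cheap corpus. A trailing Firm 2 buys it and loses interest in racing, while a trailing Firm 1 passes it up.

In the next two constructions, the recipient of the first corpus is called the *holder* and its rival the *outsider*.

**Theorem 5.** *Let $b<1$. There are constants $k,\kappa,\pi>0$, depending on $b,m_1,m_2$, such that for all large $N$, every equilibrium of the schedule*
$$\big(N,\ \tfrac23\big),\qquad\big(k,\ \pi N^{-b}\big),\qquad\big(N,\ \tfrac12-\kappa N^{-b}\big)$$
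*ends at the state $(m_1+N,\ m_2+k)$. Hence $F_3=0$.*

*Proof.* Define
$$\kappa=(2m_1)^b,\qquad h(y)=\tfrac12\big(\kappa+(y/2)^b\big),\qquad\gamma(y)=(y+k)^b-h(y).$$
Since $b<1$, the difference $(m_1+k)^b-(m_2+k)^b$ tends to $0$ as $k\to\infty$. Also $h(m_2)<h(m_1)<\kappa$. So we can fix $k\ge4m_1$ and then $\pi$ such that
$$0<\gamma(m_1)<\pi<\gamma(m_2).\tag{2}$$
Put $\eta=N^{-b}$, and note that $1/N=o(\eta)$. Only finitely many states occur, so the estimates below hold simultaneously.

**(1) Round 3, after the first corpus is sold.** The holder has $N+x$ points and the outsider has $y$, where $x$ and $y$ do not depend on $N$. If the outsider receives the last corpus, its share is $1/2+O(1/N)$. Thus
$$D=\tfrac12-y^b\eta+o(\eta),\qquad A=\tfrac12-(y/2)^b\eta+o(\eta).\tag{3}$$

If the outsider received the second corpus, then $y>4m_1$ and $p_3>A$. Nothing is sold. The outsider's payoff is $y^b\eta+o(\eta)$ and the holder's is $1-o(1)$.

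Otherwise $y\le m_1$ and $p_3<D$, so there is a race. The outsider's payoff is
$$\tfrac12\big(\tfrac12-p_3\big)+\tfrac12(y/2)^b\eta+o(\eta)=h(y)\eta+o(\eta).$$
The holder's payoff is $1-p_3-h(y)\eta+o(\eta)$. This tends to $1/2$ and depends on $x$ only through the $o(\eta)$ term.

**(2) Round 2, after the first corpus is sold.** By step (1), the holder has $W-Z=-\pi\eta+o(\eta)<0$. It also has $W\to1/2$ and $L\to1$. By Lemma 1(a), it declines.

An outsider with endowment $y\in\{m_1,m_2\}$ has
$$W-Z=(\gamma(y)-\pi)\eta+o(\eta).$$
By (2), it buys if it is Firm 2 and declines if it is Firm 1. So the holder's payoff from round 2 on tends to $1$ if it is Firm 1, and to $1/2$ if it is Firm 2.

**(3) The first corpus is not sold.** Round 3 starts at $(m_1,m_2)$, $(m_1+k,m_2)$ or $(m_1,m_2+k)$. In each state the holdings are unequal, so $D$ tends to the larger firm's share, which exceeds $1/2$. There is a race, and each firm's payoff from it tends to $1/4$. The price in round 2 tends to $0$. So in round 1 we have $Z_1,Z_2\to1/4$, whatever is played in round 2.

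**(4) Round 1.** We have $W_2\to\frac12-\frac23<0$ and $W_1\to\frac13>\frac14$. By Lemma 1(a), Firm 1 buys alone. Firm 2 then buys the second corpus, and the third is not sold. ∎

At $b=1$, the last-round threshold $A=n/(x+y+n)$ depends only on the total amount of data, so it cannot distinguish the firms. We use instead the holder's decision whether to buy a corpus in order to prevent a race. Define
$$\psi(m)=\frac{10N+m}{11N+M}-\frac{9.5N+m}{15N+M}+0.24 .$$

**Theorem 6.** *Let $b=1$. For all large $N$, every equilibrium of the following schedule ends at $(m_1+10N,\ m_2)$. Hence $F_6=0$.*

| Round | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Size | $5N$ | $10N$ | $10N$ | $N$ | $5N$ | $9N$ |
| Price | $0.40$ | $0.85$ | $0.72$ | $0.10$ | $\psi(M/2)$ | $0.48$ |

Rounds 4–6 make the first corpus worth about $1/11$ more to Firm 1 than to Firm 2. Rounds 2 and 3 reduce the value of leaving it unsold to less than this difference.

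## 4 Extensions and Robustness

We record three variations, each with two offers.

**A Cheap Monopoly.** For $b>1$, the leader can be made to pay arbitrarily little. Fix $0<\epsilon<\sigma$ and choose $\lambda$ with $\phi=\mu(\lambda,1)>1-\epsilon$. Offer $(N,\epsilon)$ and then $(\lambda N,p)$, where $p=\mu(\lambda N+M/2,\ N+M/2)$ and $N$ is large.

If Firm 1 is the holder, then $A<\mu(m_2+\lambda N,m_1+N)<p$, so $W_1\to1-\epsilon$. If Firm 2 is the holder, then $D=p+\Theta(1/N)-O(N^{-b})>p$, so $W_2\to1-\phi-\epsilon<0$. Finally, $Z_1\le\max\{1-\sigma,1-p\}=1-\sigma$. In every equilibrium the leader therefore buys only the first corpus. It pays $\epsilon$, and its share tends to $1$.

**Interim Profits.** For $b>1$, suppose utility puts weight $\omega\le1/5$ on the share after round 1 and weight $1-\omega$ on the final share. Offer a corpus of size $n$ twice, at prices $(1+\omega)/2$ and $(1-\omega)/2$. Round 2 is a rescaled copy of the last round in Theorem 2 with $p=1/2$. For large $n$,
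$$W_2<\omega+\tfrac{1-\omega}{2}-\tfrac{1+\omega}{2}=0,\qquad W_1-Z_1\to\tfrac{1-\omega}{4}-\omega(1-\sigma)>0 .$$
So the leader again buys alone, and the second corpus is not sold.

**A Monopoly for the Follower.** For $b<1$, Theorem 3 protects only Firm 2, and no such bound holds in general for Firm 1. Suppose $m_1>2m_2$, and choose $\kappa$ with $m_2^b<\kappa<(m_1/2)^b$. Offer $(N,2/3)$ and then $(N,\frac12-\kappa N^{-b})$.

By (3), round 2 is a race if Firm 1 is the holder, and has no sale if Firm 2 is. Hence $W_1\to-1/6$, $W_2\to1/3$ and $Z_2\to1/4$. For large $N$ the follower buys alone in every equilibrium, and its share tends to $1$.

## 5 Future Directions

The immediate open question is whether four or five offers force a monopoly at $b=1$. Our lower bound cannot simply be iterated, because rounds 4–6 of Theorem 6 show that Lemma 4(b) fails for three offers.

A second question concerns information. For fixed $b$, our constructions need increasingly precise prices as the follower's target share goes to zero, and they assume that endowments and future offers are common knowledge. It would be useful to know how much uncertainty restores a guarantee like that of [3]. Finally, we took the schedule as given. Which schedules a revenue-maximizing seller would choose, and whether they concentrate the market, remains open.

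## Appendix A: Omitted Proofs

*Proof of Lemma 3.* (a) We have
$$f'(u)=\frac{b\,(u(1-u))^{b-1}}{(u^b+(1-u)^b)^2}.$$
This is symmetric about $1/2$. For $b\le1$, the numerator is nondecreasing in $|u-1/2|$ and the denominator is nonincreasing in it. The increment over an interval with midpoint $c\ge1/2$ therefore has derivative $f'(c+t/2)-f'(c-t/2)\ge0$ in $c$. The case $c\le1/2$ is symmetric, and the interval $[0,t]$ attains the maximum $f(t)$.

(b) Put $\xi=1/u-1$ and $\zeta=1/v-1$. Since $x\mapsto x^b$ is subadditive,
$$\frac1{f(uv)}=1+(\xi+\zeta+\xi\zeta)^b\le(1+\xi^b)(1+\zeta^b)=\frac1{f(u)f(v)}.\qquad∎$$

*Proof of Lemma 4.* In the last round, select a race if the price is at most $A$, and no sale otherwise. This is an equilibrium by Lemma 2.

(a) Let the offer be $(n,p)$. At $(x,y)$, the threshold $A$ is the increment of $f$ over $\big[\frac{x}{S+n},\frac{x+n}{S+n}\big]$, whose midpoint is at least $1/2$. The same holds at $(x',y')$. By Lemma 3(a), the threshold at $(x,y)$ is at least the threshold at $(x',y')$. This leaves three cases.

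- Neither state has a sale. Then $V-V'=f(x/S)-f(x'/S)\le d$.
- Both states have a race. The payments cancel, and $V-V'$ is the average of two increments of $f$ over intervals of length $(x-x')/(S+n)$. Each is at most $d$.
- Only $(x,y)$ has a race. Then $V=f(x/S)+(C-D-p)/2\le f(x/S)$, and the bound from the first case applies.

(b) Now $d=(x-x')/S$. Let the last offer be $(n',p')$. Its threshold $A=n'/(S+n')$ depends only on the total $S$. So a firm that enters the last round with $x$ of the $S$ points has payoff $\alpha(S)x+\beta(S)$, where
$$\alpha(S)\in\Big\{\frac1S,\ \frac1{S+n'}\Big\},\qquad\beta(S)=\frac12\max\Big\{0,\ \frac{n'}{S+n'}-p'\Big\}.$$
This proves the case $T=1$. Note that $\beta$ is nonincreasing.

For $T=2$, let the first offer be $(n,p)$. A firm with $x$ of the $S$ points has
$$L(x)=\alpha(S+n)\,x+\beta(S+n),\qquad W(x)=L(x)+\alpha(S+n)\,n-p,$$
$$Z(x)=\alpha(S)\,x+\beta(S).$$
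All three are affine functions of $x$ with slopes in $(0,1/S]$.

If $p\le\alpha(S+n)n$, a race is an equilibrium at both states. The payoff $(W+L)/2$ has slope in $(0,1/S]$, as required.

Otherwise $W<L$, and $W(0)<\beta(S+n)\le\beta(S)=Z(0)$. Consider a state $(x,y)$ with total $S$ and $x\ge y$. If $W(x)>Z(x)$, then $(B,NB)$ is an equilibrium. If $W(x)\le Z(x)$, then the affine function $W-Z$ is nonpositive on $[0,x]$, which contains $y$. So $(NB,NB)$ is an equilibrium.

In either case the first firm receives $\max\{W(x),Z(x)\}$. This function is nondecreasing and $(1/S)$-Lipschitz. ∎

*Proof of Theorem 4.* If $\sigma>1/12$, then $F_2\le F_1=\sigma<12\sigma^2$. So assume $\sigma\le1/12$. Put
$$\rho=\frac{2\sigma}{1-2\sigma}\le\frac{12\sigma}{5}\le\frac15,\qquad R=\rho^{-1/b}\ge5 .$$
Define the sizes by $m_2+n_1=Rm_1$ and $m_1+n_2=R^2m_1$, and set $p_1=p_2=1-2\sigma$. Then
$$\mu(m_1,\ m_2+n_1)=\mu(m_2+n_1,\ m_1+n_2)=2\sigma .$$

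Suppose the first corpus is sold. The recipient has $x\ge m_2+n_1$ points and its rival has $y\le m_1$. In round 2 we have $A<1-\mu(x,y+n_2)\le1-2\sigma$, so nothing is sold. Thus $W_2=0$ and $W_1=2\sigma-\tau$, where
$$\tau=\mu(m_2,\ m_1+n_1)<\Big(\frac{m_2}{Rm_1}\Big)^b=\frac{\rho\,\sigma}{1-\sigma}<3\sigma^2\le\frac\sigma4 .$$

Suppose the first corpus is not sold. Since $n_2\ge R^2m_1/2$,
$$e:=\mu(m_1,\ m_2+n_2)<(2/R^2)^b\le2\rho^2<\sigma .$$
Hence $D=1-e-\sigma>p_2$, and round 2 is a race. This gives $Z_1<(2\sigma+e)/2<3\sigma/2<W_1$.

By Lemma 1(a), Firm 1 buys the first corpus alone. Firm 2 ends with share $\tau<3\sigma^2$. ∎

*Proof of Theorem 6.* The function $\psi$ is strictly increasing, and $p_5\to851/1650\approx0.5158$ as $N\to\infty$. Write $\langle x,y\rangle$ for a state in which one firm has bought $xN$ points and the other $yN$, with the holder listed first if there is one. Payoffs below are limits as $N\to\infty$, rounded to three decimals. We make finitely many comparisons. All are strict in the limit except one, which we compute exactly.

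**(1) Nothing is sold in rounds 3–6 once the total is at least $10N$.** If nothing is sold later, a round is a one-offer game with $A=n_t/(S+n_t)$. For $S\ge10N$ and $t=3,4,5,6$, this is at most $1/2$, $1/11$, $1/3$ and $9/19$, respectively. Each bound is below the corresponding price. Lemma 2 and backward induction give the claim.

**(2) Round 6.** At $\langle0,0\rangle$, $\langle1,0\rangle$, $\langle5,0\rangle$, $\langle6,0\rangle$ and $\langle5,1\rangle$, the limits of $D$ are $1-\sigma$, $9/10$, $9/14$, $9/15$ and $1/2$. All exceed $0.48$, so there is a race at each of these states. At $\langle x,y\rangle$ it pays the first firm
$$\frac{x+4.5}{x+y+9}-0.24,$$
and symmetrically for the second.

**(3) Round 5 at $\langle5,0\rangle$, $\langle6,0\rangle$ and $\langle5,1\rangle$.** By step (1), a sale ends all trade. Both firms have $W<L$, because $5/(x+y+5)\le1/2<p_5$. The other values are as follows.

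| State | Outsider $W$ | Outsider $Z$ | Holder $W$ | Holder $Z$ |
|---|---|---|---|---|
| $\langle5,0\rangle$ | $-0.016$ | $0.081$ | $0.484$ | $0.439$ |
| $\langle6,0\rangle$ | $-0.061$ | $0.060$ | $0.484$ | $0.460$ |
| $\langle5,1\rangle$ | $0.030$ | $0.127$ | $0.393$ | $0.393$ |

By Lemma 1(a), the outsider declines in all three states. In the first two the holder buys, and the payoffs are $(0.484,\ 0)$.

At $\langle5,1\rangle$, a holder with initial endowment $m$ has exactly
$$W-Z=\psi(m)-\psi(M/2).$$
Since $m_2<M/2<m_1$, it buys if it is Firm 1 and declines if it is Firm 2. The payoffs at $\langle5,1\rangle$ are thus $(0.393,\ 1/11)$ if the holder is Firm 1, and $(0.393,\ 0.127)$ if the holder is Firm 2.

**(4) Round 4 at $\langle5,0\rangle$.** The holder has $W=0.384$, $L=0.393$ and $Z=0.484$, so it declines. The outsider has $Z=0$ in the limit. If it is Firm 2, then $W=1/11-0.1<0$ and it declines. If it is Firm 1, then $W=0.027$ and it buys.

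So the holder's payoff is $0.484$ if it is Firm 1, and $0.393$ if it is Firm 2.

**(5) Rounds 3 and 2 at $\langle5,0\rangle$.** By step (1), a sale ends all trade. The outsider has $W\le2/3-0.72<0$, and the holder has $W\le0.28<Z$. Nothing is sold, so the payoffs of step (4) also hold at the start of round 2.

**(6) The first corpus is not sold.** Consider any equilibrium that starts in round 4 at $\langle0,0\rangle$. Either corpus 5 is sold, or round 6 starts at $\langle0,0\rangle$ or $\langle1,0\rangle$ and corpus 6 is sold by step (2). Total payments are therefore at least $0.48$, and some firm's payoff is at most $0.26$.

In round 3 at $\langle0,0\rangle$, step (1) gives $W_i=0.28$ and $L_i=0$ for both firms, while $\min_iZ_i\le0.26$. By Lemma 1(b) there is a race, which pays each firm $0.14$.

In round 2 at $\langle0,0\rangle$, we then have $W_i=0.15$, $L_i=0$ and $Z_i=0.14$. There is again a race, which pays each firm $0.075$.

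**(7) Round 1.** We have
$$W_2=0.393-0.4<0,\qquad W_1=0.484-0.4=0.084>0.075=Z_1 .$$
By Lemma 1(a), Firm 1 buys alone. By steps (5) and (4), nothing is sold in rounds 2–4. Firm 1 buys corpus 5 by step (3), and corpus 6 is not sold by step (1). The final state is $(m_1+10N,\ m_2)$. ∎
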